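# Local One-Step Superlinear Convergence of a Scaled Byrd-Schnabel Algorithm for Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Coleman and Liao proved that the Byrd-Schnabel reduced Hessian algorithm converges 2-step Q-superlinearly when both the initial point and the initial matrix are sufficiently accurate. We show that one scalar factor gives local 1-step Q-superlinear convergence of the primary iterates. It suffices to multiply the gradient difference in the BFGS or DFP update by $1+\omega\|d_k\|^a$, where $d_k$ is the step, $\omega>0$ and $0<a<\sqrt2-1$. The assumptions on the problem are unchanged: independent constraint gradients, second-order sufficiency and Lipschitz second derivatives. Any positive definite initial matrix is allowed, with a radius of convergence that depends on it. With an update test, the same result holds using one evaluation of the constraints and of the first derivatives per iteration. A cubic example shows that 1-step superlinear convergence can fail without the factor.

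**Key words.** constrained optimization, reduced Hessian, quasi-Newton method, superlinear convergence, eigenvalue interlacing.

## 1 Introduction

Reduced Hessian methods solve the problem

$$\min f(x)\quad\text{subject to } c(x)=0, \tag{1}$$

where $f:R^n\to R$ and $c:R^n\to R^t$, while keeping a Hessian approximation of order only $m=n-t\ge1$. Write $A(x)$ for the $n\times t$ matrix of constraint gradients, $L(x,\lambda)=f(x)-c(x)^T\lambda$ for the Lagrangian, and $Z$ for an orthonormal basis of the null space of $A^T$. These methods approximate $Z^T\nabla_x^2L\,Z$ and ignore the cross term $Z^T\nabla_x^2L\,A$. Their usual guarantee is 2-step Q-superlinear convergence, as in Coleman and Conn [9] and Nocedal and Overton [16]. Coleman and Liao [10, Theorem 3.7] obtain this rate for the basis-independent algorithm of Byrd and Schnabel [8], provided the initial matrix is close to the reduced Hessian at the solution.

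Examples of Byrd [4] and Yuan [19] show that accurate reduced Hessians do not ensure a 1-step rate, and the general 1-step results known to us rely on further information. One approach evaluates the constraints a second time in each iteration; see Byrd [5], Gilbert [12], Byrd and Nocedal [7], and the midpoint result in [10]. The other approximates the cross term, as in the one-sided method of [16], in Gurwitz [13], and in Biegler, Nocedal and Schmid [1].

In this note we show that neither is needed. Under the assumptions that [10] makes on the problem, a slight overestimate of the curvature in the secant equation gives

$$\sum_k\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2<\infty$$

for every starting point close enough to the solution $x_*$ (Theorem 3.6). The initial matrix may be any positive definite matrix, although "close enough" depends on it. The reason for the result is an eigenvalue count. Whenever the steps cease to be nearly tangent to the constraints, the approximation gains one more direction in which it exceeds the true reduced Hessian. The number of such directions never decreases, so this happens at most $m$ times.

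Along the way we prove the local bound $\|x_k-x_*\|\le(C/k)^{k/2}\|x_0-x_*\|$ and the 2-step rate for any positive definite initial matrix, with or without the scaling (Theorem 3.4). Byrd and Nocedal [7] allow such initial matrices for BFGS with a line search. Bounds of this form, with explicit constants, are due to Rodomanov and Nesterov [18] and Jin and Mokhtari [14] for unconstrained problems, and to Jin and Yu [15] for linear constraints.

Several of our tools are classical. We use Fletcher's monotonicity of eigenvalues [11], the potential function of Byrd and Nocedal [6], and an update test of the kind introduced in [16]. It is also well known that the cross term is harmless if the steps become tangential; compare Boggs, Tolle and Wang [3]. The gradient difference was scaled by Biggs [2] to improve the curvature estimate, and Rodomanov and Nesterov [17] scale the whole matrix to keep it above the Hessian. Our contribution is the use of a bias to control the direction of the steps, together with the count just described.

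Section 2 states the algorithm and section 3 proves the convergence results. Section 4 shows that the algorithm of [10] itself need not converge 1-step superlinearly.

## 2 The scaled Byrd-Schnabel algorithm

Throughout, $\|\cdot\|$ is the 2-norm and $b:=\sqrt2-1$. The parameters $\omega\ge0$ and $a\in(0,b)$ are fixed.

**Algorithm**

0. Choose $x_0$, an orthonormal basis $Z_0$ of the null space of $A(x_0)^T$, and a symmetric positive definite $m\times m$ matrix $B_0$. Put $k=0$.

1. With $g_k=Z_k^T\nabla f(x_k)$, $c_k=c(x_k)$ and $A_k=A(x_k)$, form
$$h_k=-Z_kB_k^{-1}g_k,\qquad v_k=-A_k(A_k^TA_k)^{-1}c_k,\qquad d_k=h_k+v_k. \tag{2}$$
Stop if $d_k=0$. Otherwise put $x_{k+1}=x_k+d_k$.

2. Choose any orthonormal null space basis $Z_{k+1}$ at $x_{k+1}$ and a scalar $\beta_k$. Put $T_k=Z_k^TZ_{k+1}$.

3. Put $\bar B_k=T_k^T(B_k-\beta_kI)T_k+\beta_kI$.

4. Put $s_k=Z_{k+1}^Td_k$ and $\rho_k=1+\omega\|d_k\|^a$. If $k$ is an updating iteration, put
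$$B_{k+1}=\mathcal U(\bar B_k;\,s_k,\,\rho_ky_k).$$
Otherwise put $B_{k+1}=\bar B_k$.

5. Increase $k$ by one and return to step 1. □

We consider two ways of defining $y_k$ and the updating iterations. Let $\lambda_k=(A_k^TA_k)^{-1}A_k^T\nabla f(x_k)$.

*Version I.* Every iteration with $s_k\ne0$ is updating, and

$$y_k=Z_{k+1}^T[\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_{k+1}-Z_{k+1}s_k,\lambda_{k+1})]. \tag{3}$$

*Version II.* Here

$$y_k=Z_{k+1}^T[\nabla_xL(x_{k+1},\lambda_{k+1})-\nabla_xL(x_k,\lambda_{k+1})], \tag{4}$$

and iteration $k$ is updating exactly when

$$\|v_k\|\le\|d_k\|^{\sqrt2}. \tag{5}$$

In either version we call iteration $k$ *tangential* if (5) holds. Version I with $\omega=0$ is the algorithm of [10]. It needs first derivatives at two points per iteration, whereas Version II evaluates $\nabla f$, $c$ and $A$ only at the iterates.

The update is any member of the convex Broyden class,

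$$\mathcal U(B;s,y)=(1-\phi)\Big(B-\frac{Bss^TB}{s^TBs}\Big)+\phi\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}, \tag{6}$$

where $\phi\in[0,1]$ may change with $k$. BFGS is $\phi=0$ and DFP is $\phi=1$. We require that, for some constant $\kappa$,

$$|\beta_k|\le\kappa(1+\|B_k\|). \tag{7}$$

This covers all bounded sequences, as well as the choice $\beta_k=\|B_k\|$.

We first describe the update when the data are exact. Fix a symmetric positive definite matrix $H$. For symmetric $B$, put $\tilde B=H^{-1/2}BH^{-1/2}$ and denote the eigenvalues of $\tilde B$ by $\mu_1(B)\ge\dots\ge\mu_m(B)$. For positive definite $B$ and $s\neq0$, define

$$\psi(B)=\operatorname{tr}\tilde B-\ln\det\tilde B>0,\qquad \theta(B,s)=\frac{\|H^{-1/2}(B-H)s\|}{\|H^{1/2}s\|}.$$

In an orthonormal basis whose first vector is $H^{1/2}s/\|H^{1/2}s\|$, write

$$\tilde B=\begin{pmatrix}\alpha&w^T\\ w&F\end{pmatrix},\qquad\text{so that}\qquad \theta(B,s)^2=(\alpha-1)^2+\|w\|^2. \tag{8}$$

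The following facts are essentially contained in [11] and [6]. We include a proof because we need the block form later.

**Theorem 2.1** *Let $B$ be positive definite, $s\ne0$, $\rho>0$ and $B_+=\mathcal U(B;s,\rho Hs)$. In the basis used in (8),*

$$\tilde B_+=\operatorname{diag}(\rho,G),\qquad G=F-(1-\phi)ww^T/\alpha. \tag{9}$$

*Moreover:*

*(i) $\min\{\mu_i(B),\rho\}\le\mu_i(B_+)\le\max\{\mu_i(B),\rho\}$ for every $i$;*

*(ii) if $\rho=1$ and $\Lambda\ge\max\{1,\mu_1(B)\}$, then $\psi(B_+)\le\psi(B)-\theta(B,s)^2/(2\Lambda^2)$.*

**Proof.** Formula (6) is invariant under the change of variables $(B,s,y)\mapsto(\tilde B,H^{1/2}s,H^{-1/2}y)$, and under multiplication of $s$ and $y$ by a common scalar. We may therefore take $s$ to be the first coordinate vector and $y=\rho s$. Substitution gives (9).

Let $S=F-ww^T/\alpha$, so that $S\preceq G\preceq F$. The matrices $F$ and $S^{-1}$ are principal submatrices of $\tilde B$ and $\tilde B^{-1}$, respectively. By Cauchy interlacing, the $j$th largest eigenvalue of $G$ lies in $[\mu_{j+1}(B),\mu_j(B)]$. Hence $G$ has at least $i-1$ eigenvalues that are at least $\mu_i(B)$, and at least $m-i$ that are at most $\mu_i(B)$. Adjoining the eigenvalue $\rho$ gives (i).

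For (ii), put $\chi=w^TF^{-1}w/\alpha\in[0,1)$. Then $\det\tilde B=\alpha(1-\chi)\det F$ and $\det G=(1-(1-\phi)\chi)\det F$. Therefore

$$\psi(B)-\psi(B_+)=(\alpha-1-\ln\alpha)+(1-\phi)\frac{\|w\|^2}{\alpha}+\ln\frac{1-(1-\phi)\chi}{1-\chi}.$$

Since $\alpha\le\Lambda$, the first term is at least $(\alpha-1)^2/(2\Lambda^2)$ and the second is at least $(1-\phi)\|w\|^2/\Lambda^2$. Since also $F\preceq\Lambda I$, the third is at least $\phi\chi\ge\phi\|w\|^2/\Lambda^2$. Now use (8). □

## 3 Superlinear convergence of the scaled algorithm

The following assumptions are in force for the rest of the note.

A1: $x_*$ is a local solution of (1), with multiplier $\lambda_*$.

A2: $f$ and $c$ have Lipschitz continuous second derivatives near $x_*$.

A3: The columns of $A_*=A(x_*)$ are linearly independent.

A4: $H_*:=Z_*^TW_*Z_*$ is positive definite, where $W_*=\nabla_x^2L(x_*,\lambda_*)$ and $Z_*$ is an orthonormal basis of the null space of $A_*^T$.

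We use the notation of section 2 with $H=H_*$, and put $e_k=\|x_k-x_*\|$.

Suppose each $Z_k$ is replaced by $Z_kO_k$, with $O_k$ orthogonal, and $B_0$ by $O_0^TB_0O_0$. By induction, $B_k$ is replaced by $O_k^TB_kO_k$ and the iterates do not change. For the analysis we may therefore take $Z_k=Z(x_k)$, where

$$Z(x)=P(x)Z_*\big(Z_*^TP(x)Z_*\big)^{-1/2}$$

and $P(x)$ is the orthogonal projector onto the null space of $A(x)^T$. This basis is Lipschitz near $x_*$, and $Z(x_*)=Z_*$.

The first three lemmas concern a single iteration for which

$$\Lambda^{-1}\le\mu_m(B_k)\le\mu_1(B_k)\le\Lambda,\qquad 0<e_k\le\varepsilon_0. \tag{10}$$

Here $\Lambda\ge2$ is fixed and $\varepsilon_0\le1$ is sufficiently small. The number $\varepsilon_0$ and the constants implied by $O(\cdot)$ depend only on the problem and on $\Lambda,\kappa,\omega,a$. We write $u\asymp v$ when $u=O(v)$ and $v=O(u)$.

**Lemma 3.1** *If (10) holds, then $\bar B_k=B_k+O(e_k)$ and*

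$$\|g_k\|+\|c_k\|\asymp e_k,\qquad\|v_k\|\asymp\|c_k\|,\qquad\|d_k\|\asymp e_k, \tag{11}$$

$$e_{k+1}=O(e_k),\qquad c_{k+1}=O(e_k^2),\qquad s_k=-B_k^{-1}g_k+O(e_k^2), \tag{12}$$

$$g_{k+1}=(H_*-B_k)s_k+O(\|c_k\|+e_k^2). \tag{13}$$

*The first two relations in (11) hold at every point near $x_*$, whatever the matrix. A tangential iteration is updating in both versions, and satisfies*

$$c_k=O(e_k^{1+b}),\qquad\|s_k\|\asymp e_k. \tag{14}$$

*At every updating iteration, $s_k\ne0$ and*

$$\|y_k-H_*s_k\|=O(e_k^b)\,\|s_k\|. \tag{15}$$

**Proof.** Since $Z(x)^T\nabla f(x)=Z(x)^T\nabla_xL(x,\lambda_*)$, Taylor expansion gives

$$\begin{pmatrix}Z(x)^T\nabla f(x)\\ c(x)\end{pmatrix}=\begin{pmatrix}Z_*^TW_*\\ A_*^T\end{pmatrix}(x-x_*)+O(\|x-x_*\|^2). \tag{16}$$

The matrix on the right is nonsingular by A3 and A4. This proves the first relation in (11), and the second follows from A3. Put $p_k=-B_k^{-1}g_k$. Then $\|p_k\|\asymp\|g_k\|$ and $\|d_k\|^2=\|p_k\|^2+\|v_k\|^2$. This gives the third relation and also $e_{k+1}=O(e_k)$.

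From $c_k+A_k^Td_k=0$ we get $c_{k+1}=O(e_k^2)$. Since $Z_{k+1}-Z_k=O(e_k)$ and $Z_k^Td_k=p_k$, we have $s_k=p_k+O(e_k^2)$ and $T_k=I+O(e_k)$. By (7), the latter gives $\bar B_k=B_k+O(e_k)$.

Next, $d_k=Z_kp_k+v_k$ implies

$$Z_*^TW_*d_k=H_*s_k+O(\|c_k\|+e_k^2). \tag{17}$$

By (16), $g_{k+1}=g_k+Z_*^TW_*d_k+O(e_k^2)$. As $g_k=-B_ks_k+O(e_k^2)$, this proves (13).

If (5) holds, then $c_k=O(e_k^{1+b})$. It follows that $\|p_k\|\asymp e_k$ and hence $\|s_k\|\asymp e_k$. This proves (14) and shows that the iteration is updating.

Finally, $\lambda_{k+1}=\lambda_*+O(e_k)$, so $\nabla_x^2L(x,\lambda_{k+1})=W_*+O(e_k)$ on the segments that occur in (3) and (4). In Version I, integration along the segment gives $y_k=(H_*+O(e_k))s_k$. In Version II it gives $y_k=Z_*^TW_*d_k+O(e_k^2)$, and (15) follows from (17) and (14). □

Put $\theta_k=\theta(B_k,s_k)$ at updating iterations and $\theta_k=0$ at all others.

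**Lemma 3.2** *If (10) holds, then $B_{k+1}$ is well defined and positive definite. At an updating iteration,*

$$B_{k+1}=\mathcal U(B_k;s_k,\rho_kH_*s_k)+O(e_k^b). \tag{18}$$

*Whether or not the iteration is updating, we have, for $i=1,\dots,m$,*

$$\min\{\mu_i(B_k),\rho_k\}-O(e_k^b)\le\mu_i(B_{k+1})\le\max\{\mu_i(B_k),\rho_k\}+O(e_k^b), \tag{19}$$

*and*

$$\psi(B_{k+1})\le\psi(B_k)-\frac{\theta_k^2}{2\Lambda^2}+O(e_k^a). \tag{20}$$

**Proof.** Suppose the iteration is updating, and put $s=s_k/\|s_k\|$. By Lemma 3.1, the segment of pairs $(B,y)$ joining $(B_k,\rho_kH_*s)$ to $(\bar B_k,\rho_ky_k/\|s_k\|)$ has length $O(e_k^b)$. On this segment $B$ and $y$ are bounded, and the denominators $s^TBs$ and $y^Ts$ exceed a positive constant. So (6) is defined there and has bounded derivatives in $(B,y)$, uniformly in $s$ and $\phi$. This proves (18).

Theorem 2.1(i) and Weyl's inequality now give (19). In particular, all $\mu_i(B_{k+1})$ lie in $[1/(2\Lambda),2\Lambda]$.

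Since $\rho_k-1=O(e_k^a)$, (9) and (18) give $B_{k+1}=\mathcal U(B_k;s_k,H_*s_k)+O(e_k^a)$. The function $\psi$ is Lipschitz on the compact convex set of symmetric matrices with all $\mu_i\in[1/(2\Lambda),2\Lambda]$. Thus (20) follows from Theorem 2.1(ii).

If the iteration is not updating, then $B_{k+1}=B_k+O(e_k)$, which gives (19) and (20) directly. □

To treat all iterations alike, we measure the error by

$$z_k=e_k+\|c_k\|^{3/5}.$$

**Lemma 3.3** *If (10) holds, then*

$$z_{k+1}=O(e_k)\qquad\text{and}\qquad z_{k+1}=O(\theta_k+e_k^{1/7})\,z_k. \tag{21}$$

**Proof.** By (12), $z_{k+1}=e_{k+1}+O(e_k^{6/5})=O(e_k)$. At an updating iteration, (11)–(13) give

$$z_{k+1}=O(\theta_ke_k+\|c_k\|+e_k^{6/5}).$$

This suffices, because $e_k\le z_k$ and $\|c_k\|=O(e_k^{2/5})z_k$.

At any other iteration (5) fails, so $e_k^{\sqrt2}=O(\|c_k\|)$. Since $3\sqrt2/5<6/7$, we obtain $e_k^{6/7}=O(z_k)$. Therefore $z_{k+1}=O(e_k)=O(e_k^{1/7})z_k$. □

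By (11), the algorithm stops near $x_*$ only when $x_k=x_*$. We write the statements below for infinite sequences. If the algorithm stops, the estimates hold for the iterations performed, with the same proofs.

**Theorem 3.4** *Assume A1–A4 and (7), and let $\omega\ge0$, $0<a<\sqrt2-1$ and $K\ge1$. There are positive constants $\varepsilon$ and $C$ such that the following holds for both versions. If $e_0\le\varepsilon$ and $B_0$ is symmetric positive definite with $\|B_0\|,\|B_0^{-1}\|\le K$, then the algorithm is well defined, and:*

*(i) every $B_k$ is positive definite, $\|B_k\|,\|B_k^{-1}\|\le C$, and $\mu_i(B_k)$ lies within $Ce_0^a$ of the interval $J_i$ with endpoints $1$ and $\mu_i(B_0)$;*

*(ii) $\sum_k\theta_k^2\le C$ and $\sum_k(e_{k+2}/e_k)^2\le C$;*

*(iii) for all $k\ge0$ and $j\ge1$,*

$$e_{k+j}\le(C/j)^{j/2}\,e_k. \tag{22}$$

**Proof.** Choose $\Lambda\ge2$, depending only on $K$ and $H_*$, so that every $J_i$ lies in $[2/\Lambda,\Lambda/2]$. Put $\gamma=\min\{a,2/7\}$. For a number $\delta\in(0,\varepsilon_0^\gamma]$ to be fixed below, we show by induction on $l$ that

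$$\Lambda^{-1}\le\mu_i(B_k)\le\Lambda\quad(1\le i\le m,\ 0\le k\le l),\qquad\sum_{k=0}^le_k^\gamma\le\delta. \tag{23}$$

This holds for $l=0$ if $\varepsilon^\gamma\le\delta$. Suppose it holds for $l$, so that the lemmas apply to all $k\le l$. The constants $C_1,\dots,C_4$ below are independent of $l$, $\delta$ and $\varepsilon$.

By (19), $\mu_i(B_{k+1})$ lies within $O(e_k^a)$ of the interval with endpoints $1$ and $\mu_i(B_k)$. Since $1\in J_i$, the distance of $\mu_i(B_k)$ from $J_i$ grows by at most $O(e_k^a)$ in iteration $k$. Hence

$$\operatorname{dist}(\mu_i(B_{l+1}),J_i)\le C_1\sum_{k=0}^le_k^a\le C_1\delta. \tag{24}$$

Fix $\delta$ so that $C_1\delta\le1/\Lambda$. The first part of (23) then holds for $l+1$.

Summing (20) and using $\psi>0$ gives $\sum_{k\le l}\theta_k^2=O(1)$. Let $C_2$ be a constant valid for both estimates in (21), and put $\pi_k=C_2(\theta_k+e_k^{1/7})$. Since $\sum_{k\le l}e_k^{2/7}\le1$, we have

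$$C_2^2+\sum_{k\le l}\pi_k^2\le C_3.$$

For $j\ge1$ and $k+j\le l+1$, Lemma 3.3 and the arithmetic-geometric mean inequality give

$$e_{k+j}\le z_{k+j}\le C_2\,\pi_{k+1}\cdots\pi_{k+j-1}\,e_k\le(C_3/j)^{j/2}e_k. \tag{25}$$

Taking $k=0$ and summing, we obtain $\sum_{j=0}^{l+1}e_j^\gamma\le C_4e_0^\gamma$. This is at most $\delta$ if $C_4\varepsilon^\gamma\le\delta$, and the induction is complete.

Part (iii) is (25). It implies $\sum_ke_k^a=O(e_0^a)$, so (i) follows from (23) and (24). The first bound in (ii) was obtained above. The second follows from $e_{k+2}\le C_2\pi_{k+1}e_k$. □

For Version I with $\omega=0$, this gives the 2-step rate of [10] without any requirement that $B_0$ be close to $H_*$.

We now turn to the effect of the factor $\rho_k$. Call $k$ an *exit* if iteration $k$ is tangential and iteration $k+1$ is not.

**Lemma 3.5** *In the setting of Theorem 3.4,*

$$e_{k+1}=O(e_k^{1+b})\quad\text{whenever iteration } k+1 \text{ is not tangential.} \tag{26}$$

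*If $\omega>0$ and $\varepsilon$ is sufficiently small, there are at most $m$ exits.*

**Proof.** If iteration $k+1$ is not tangential, then (11) and (12) give

$$e_{k+1}^{\sqrt2}=O(\|d_{k+1}\|^{\sqrt2})=O(\|v_{k+1}\|)=O(e_k^2).$$

Since $2/\sqrt2=1+b$, this is (26).

Let $k$ be an exit. By (26), $g_{k+1}=O(e_k^{1+b})$. Then (13) and (14) give $(B_k-H_*)s_k=O(e_k^{1+b})$ and $\|s_k\|\asymp e_k$, so $\theta_k=O(e_k^b)$. Write $\tilde B_k$ in the form (8) with $s=s_k$, and call its lower block $F_k$. Both $\alpha-1$ and $w$ are $O(e_k^b)$. By (9) and (18), there is a constant $M>0$ such that, at every exit,

$$\|\tilde B_k-\operatorname{diag}(1,F_k)\|\le Me_k^b,\qquad\|\tilde B_{k+1}-\operatorname{diag}(\rho_k,F_k)\|\le Me_k^b. \tag{27}$$

Increase $M$ so that it also bounds the constants in (19). The same $M$ remains valid when $\varepsilon$ is reduced.

For every $k$, define

$$R_k=2M\sum_{j\ge k}e_j^b.$$

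By (22), $R_k=O(e_k^b)$ and $\sup_ke_k=O(\varepsilon)$. On the other hand, $\rho_k-1\asymp e_k^a$ because $\omega>0$. Since $a<b$, we can reduce $\varepsilon$ so that

$$\rho_k>1+R_k\quad\text{for all }k. \tag{28}$$

Let $N_k$ be the number of indices $i$ with $\mu_i(B_k)>1+R_k$. For each such $i$, (19) and (28) give

$$\mu_i(B_{k+1})>1+R_k-Me_k^b>1+R_{k+1}.$$

Thus $N_{k+1}\ge N_k$ for every $k$.

Now let $k$ be an exit, and put $\tau=1+R_k-Me_k^b$. By (27) and Weyl's inequality, $\operatorname{diag}(1,F_k)$ has at least $N_k$ eigenvalues greater than $\tau$. Since $\tau>1$, all of them belong to $F_k$. By (28) we also have $\rho_k>\tau$, so $\operatorname{diag}(\rho_k,F_k)$ has at least $N_k+1$ eigenvalues greater than $\tau$. Applying (27) once more, $\tilde B_{k+1}$ has at least $N_k+1$ eigenvalues greater than $\tau-Me_k^b=1+R_{k+1}$.

Hence $N_{k+1}\ge N_k+1$ at every exit. As $0\le N_k\le m$, there are at most $m-N_0$ exits. □

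We can now prove the main result.

**Theorem 3.6** *Assume A1–A4 and (7), and let $\omega>0$, $0<a<\sqrt2-1$ and $K\ge1$. There are positive constants $\varepsilon$ and $C$ such that the following holds for both versions and for any sequence of updates from the convex Broyden class. If $\|x_0-x_*\|\le\varepsilon$ and $B_0$ is symmetric positive definite with $\|B_0\|,\|B_0^{-1}\|\le K$, then the conclusions of Theorem 3.4 hold and*

$$\sum_{k\ge0}\left(\frac{\|x_{k+1}-x_*\|}{\|x_k-x_*\|}\right)^2\le C.$$

*In particular, $\{x_k\}$ converges to $x_*$ at a 1-step Q-superlinear rate. Moreover, either all sufficiently late iterations are tangential, and hence updating, or $\{x_k\}$ has Q-order at least $\sqrt2$.*

**Proof.** Every index $k$ belongs to at least one of three classes.

(a) Iteration $k$ is tangential. Then (11)–(14) give $e_{k+1}/e_k=O(\theta_k+e_k^b)$.

(b) Iteration $k+1$ is not tangential. Then (26) gives $e_{k+1}/e_k=O(e_k^b)$.

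(c) Iteration $k$ is not tangential and iteration $k+1$ is. Then (12) gives $e_{k+1}/e_k=O(1)$.

There is an exit between any two indices of class (c). By Lemma 3.5, this class has at most $m+1$ members. Therefore

$$\sum_k(e_{k+1}/e_k)^2=O\Big(m+1+\sum_k\theta_k^2+\sum_ke_k^{2b}\Big),$$

and the right side is bounded by Theorem 3.4.

Since there are finitely many exits, the late iterations are either all tangential or all not tangential. In the second case (26) holds for all large $k$. □

## 4 An example for the unscaled algorithm

We show that Theorem 3.6 is false for $\omega=0$. The example is in the spirit of [4] and [19], but the matrices must now be those generated by step 4.

Let $x=(\xi,\zeta)\in R^2$ and

$$c(x)=\zeta-\xi^2,\qquad f(x)=q(\xi)+\xi\,c(x),\qquad q(\xi)=\tfrac12\xi^2+\tfrac72\xi^3. \tag{29}$$

Assumptions A1–A4 hold at $x_*=0$, with $\lambda_*=0$ and $H_*=1$.

**Theorem 4.1** *Let $\delta>0$ be sufficiently small. Apply Version I to (29), under (7), with $\rho_k=1$ or, more generally, with any factors such that $0\le\rho_k-1\le\delta\|d_k\|$. If the conditions*

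$$0<|c_k|\le\delta^2,\qquad\tfrac74\le\xi_k/c_k\le\tfrac{15}4,\qquad|B_k-1|\le\delta \tag{30}$$

*hold for $k=0$, then $x_k\to0$ and $e_{k+1}\ge e_k/4>0$ for every even $k$.*

**Proof.** Put $\nu=(1+4\xi^2)^{1/2}$ and $Z=(1,2\xi)^T/\nu$. We have $\nabla f=(q'(\xi)+c)(1,0)^T+\xi\nabla c$. Thus (2) gives

$$\xi_{k+1}=\xi_k-\frac{q'(\xi_k)+c_k}{B_k\nu_k^2}+\frac{2\xi_kc_k}{\nu_k^2},\qquad c_{k+1}=-(\xi_{k+1}-\xi_k)^2. \tag{31}$$

Also $s_k=\xi_{k+1}-\xi_k+O(e_k^2)$ and $\lambda_{k+1}=\xi_{k+1}+O(e_k^2)$.

With $\nu=\nu_{k+1}$, the Lagrangian along the tangent line at $x_{k+1}$ is

$$L(x_{k+1}+\tau Z_{k+1},\lambda_{k+1})=q\Big(\xi_{k+1}+\frac\tau\nu\Big)+\Big(\xi_{k+1}-\lambda_{k+1}+\frac\tau\nu\Big)\Big(c_{k+1}-\frac{\tau^2}{\nu^2}\Big).$$

For $|\tau|\le|s_k|$, its second derivative in $\tau$ is $1+21\xi_{k+1}+15\tau+O(e_k^2)$. By (3), $y_k/s_k$ is the mean of this derivative between $-s_k$ and $0$. For $m=1$, formula (6) reduces to $y/s$. Therefore, if $s_k\ne0$,

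$$B_{k+1}=1+21\xi_{k+1}-\tfrac{15}2s_k+O(\delta e_k+e_k^2). \tag{32}$$

Suppose that (30) holds at $k$, and write $c_k=r$ and $\xi_k=ur$. Then $e_k=O(|r|)$. With constants independent of $\delta$, (31) and (32) give

$$\xi_{k+1}=-r+O(\delta|r|),\qquad s_k=-(1+u)r+O(\delta|r|)\ne0,$$

$$c_{k+1}=-(1+u)^2r^2+O(\delta r^2),\qquad B_{k+1}=1+\tfrac12(15u-27)r+O(\delta|r|).$$

A second use of (31) yields

$$\xi_{k+2}=(B_{k+1}-1)\xi_{k+1}-\tfrac{21}2\xi_{k+1}^2-c_{k+1}+O(|r|^3)=\big(u^2-\tfrac{11}2u+4\big)r^2+O(\delta r^2)$$

and $c_{k+2}=-r^2+O(\delta r^2)$. Consequently

$$\frac{\xi_{k+2}}{c_{k+2}}=\frac{57}{16}-\Big(u-\frac{11}4\Big)^2+O(\delta).$$

Since $|u-\frac{11}4|\le1$, the main term lies in $[\frac{41}{16},\frac{57}{16}]$, which is interior to $[\frac74,\frac{15}4]$. Furthermore, $s_{k+1}=r+O(\delta|r|)\ne0$, so (32) gives $B_{k+2}=1+O(\delta^2)$. For small $\delta$, (30) therefore holds at $k+2$, and $|c_{k+2}|\le|c_k|/2$.

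By induction, (30) holds for all even $k$ and $x_k\to0$. At these indices,

$$\frac{e_{k+1}}{e_k}\ge\frac{|\xi_{k+1}|}{e_k}=\frac{1+O(\delta)}{\sqrt{1+u^2}}\ge\frac14,$$

because $1+u^2\le241/16<16$. □

The starting points allowed by (30) include an open set whose closure contains $x_*$, and $B_0$ may equal $H_*$. No tightening of the two closeness tolerances in [10, Theorem 3.7] can therefore give a 1-step rate.

## 5 Concluding remarks

A factor of the same kind removes the irregular convergence that can occur with exact reduced Hessians. In that setting it amounts to a step length on $h_k$ that tends to one.

**Theorem 5.1** *Assume A1–A4, and let $x_{k+1}=x_k+d_k$ be generated by (2) with*

$$B_k=(1+\omega\|g_k\|^b)\,Z_k^T\nabla_x^2L(x_k,\lambda_k)Z_k.$$

*There is a number $\omega_0$, depending on the problem, with the following property. For each $\omega\ge\omega_0$ there are $\varepsilon,C>0$ such that, if $e_0\le\varepsilon$, then $x_k\to x_*$ and $e_{k+1}\le Ce_k^{\sqrt2}$ for all $k$ with at most one exception.*

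**Proof.** Put $\eta_k=\omega\|g_k\|^b$, so that $B_k=(1+\eta_k)(H_*+O(e_k))$. As long as $e_k$ is small and $\eta_k\le1$, the estimates (11)–(13) hold with $\Lambda=4$ and with constants independent of $\omega$. They give

$$g_{k+1}=\frac{\eta_k}{1+\eta_k}\,g_k+O(\|c_k\|+e_k^2).$$

Let $\mathcal T$ be the set of indices with $\|c_k\|\le\|g_k\|^{\sqrt2}$. For $k\in\mathcal T$ we have $e_k\asymp\|g_k\|$. Hence, for some $M\ge1$ independent of $\omega$,

$$(\omega/2-M)\|g_k\|^{\sqrt2}\le\|g_{k+1}\|\le(\omega+M)\|g_k\|^{\sqrt2},\qquad\|c_{k+1}\|\le M\|g_k\|^2.$$

Take $\omega_0=4M$. For $k\in\mathcal T$, these inequalities imply both $k+1\in\mathcal T$ and $e_{k+1}\le Ce_k^{\sqrt2}$.

If $k+1\notin\mathcal T$, then $\|g_{k+1}\|^{\sqrt2}<\|c_{k+1}\|=O(e_k^2)$, and again $e_{k+1}\le Ce_k^{\sqrt2}$. At most one index satisfies $k\notin\mathcal T$ and $k+1\in\mathcal T$, and there $e_{k+1}=O(e_k)$. For small $\varepsilon$, induction shows that every other step at least halves the error. The iterates thus remain in the region where these estimates hold, and they converge. □

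The proof of Lemma 3.5 also shows when the test in Version II is idle. If $\mu_m(B_0)\ge1+\sigma$ for a fixed $\sigma>0$, and $x_0$ is close enough to $x_*$, then $N_0=m$ and there are no exits. If in addition $x_0$ is feasible, every iteration is tangential and no update is skipped.

Theorem 3.6 controls each quotient $e_{k+1}/e_k$. It does not assert that the scaled iterates are closer to $x_*$ than the unscaled ones. The bias works by preventing the tangential error from repeatedly falling to the level of the constraint violation.

Finally, some restriction on the exponent $a$ is necessary. Theorem 4.1 shows that 1-step superlinear convergence of Version I can fail for every $a>1$, and for $a=1$ with small $\omega$. We have not settled the range $\sqrt2-1\le a<1$.
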